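# Deciding Whether Two Trees Have a Second Maximally Frequent Ordered Tree Pattern Is EXPTIME-Complete When Wildcards Match Every Label

Claude

*Autonomous unpublished manuscript*

**Abstract:** An ordered wildcard tree pattern is a rooted ordered tree built from wildcard edges and structured variables. Miyahara et al. enumerate the maximally frequent patterns of a set of trees, assuming that some edge label is not matched by the wildcard. We determine the complexity of deciding whether there is more than one such pattern. Under their assumption the problem is NP-complete. If the wildcard matches every label, it is EXPTIME-complete, and so is testing whether a given pattern is maximally frequent. These lower bounds hold at threshold 1 for two trees that differ in one leaf. Hence, if the wildcard matches every label, there is a constant $\gamma>0$ such that no enumeration algorithm runs in time $O(2^{n^\gamma})$, even on inputs of size $n$ whose output is a single pattern. This bound uses no complexity assumption. It also holds for ordered term tree patterns over every finite alphabet.

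**Keywords:** ordered tree pattern, maximal frequent pattern, least general generalization, enumeration complexity

## 1. Introduction

A frequent pattern is most informative when it cannot be made more specific without becoming infrequent. Such maximal patterns are often far fewer than the frequent ones, so one wants a mining algorithm that is fast whenever they are few.

Miyahara, Suzuki, Shoudai, Uchida and Kuboyama [10] studied maximal patterns for ordered trees. In their *wildcard tree patterns*, a wildcard stands for one edge and a variable stands for an arbitrary tree. A pattern is *maximally frequent* if it is frequent and no frequent pattern has a strictly smaller language. Their enumeration algorithm generates all frequent patterns and applies a local maximality test. The proof of this test uses a *spare label*, that is, an edge label which the wildcard does not match.

This leaves two questions. Can the running time be made polynomial in the size of the input and the output? Can the spare label be dropped, so that the wildcard really matches every label? There is reason for hope on the second question: at threshold 1, one maximally frequent pattern can be found in polynomial time even for unlabeled trees [14].

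We answer both questions by studying a tree and a copy of it with one extra leaf. Our pairs have an obvious maximal pattern, which has a single variable at the place where the two trees differ. The difficulty is to decide whether there is another. The results are as follows.

| | With a spare label | Wildcard matches every label |
|---|---|---|
| Is a given pattern maximally frequent? | in P [10] | **EXPTIME-complete** |
| Is there a second maximally frequent pattern? | **NP-complete** | **EXPTIME-complete** |
| Output-polynomial enumeration | **impossible unless P = NP** | **impossible** |

The right column is our main result. Matching takes polynomial time and no frequent pattern is larger than the data. Nevertheless, an enumeration algorithm provably needs exponential time to discover that its first answer is also its last.

We now discuss related work. First-order terms have a unique least general generalization [12], and the maximal common subsequences of two strings can be listed with polynomial delay [5]. Unless P = NP, there is no output-polynomial algorithm for maximal frequent itemsets [1], for maximal common subsequences of many strings [2], or for maximal frequent ordered subtrees of height 2 [8]. Closest to our setting, Kimelfeld and Kolaitis [7] proved that the existence of a second maximal common subtree of two unlabeled unordered trees is NP-complete. In these enumeration problems maximality can be tested in polynomial time, and the lower bounds are conditional. We know of no earlier unconditional bound of our kind for maximal frequent patterns with polynomial-time matching.

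Our proofs borrow three ideas. Describing all faulty computations by patterns is standard for containment problems; see [6] for string patterns and [11] for XPath. Sliding one pattern along another to simulate a union is due to Miklau and Suciu [9]. Splicing two matchings at a variable is familiar from regular string patterns [13].

A containment reduction, however, may choose both patterns freely, whereas we may choose only the data. We must therefore control *all* of the exponentially many patterns common to two trees. Lemmas 2 and 6 provide this control.

Section 2 gives the definitions. Section 3 constructs the two trees and treats the case with a spare label. Section 4 proves the main result. Section 5 applies it to patterns with tags and labeled edges, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Wildcard Tree Patterns and Embeddings

Trees are rooted and ordered, with edge labels from a set $\Lambda$. The wildcard matches the labels in a nonempty set $\Lambda_{\{?\}}\subseteq\Lambda$. Ref. [10] assumes $\Lambda_{\{?\}}\ne\Lambda$, while we also allow equality. We assume that membership in $\Lambda_{\{?\}}$ is decidable in polynomial time.

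We write a wildcard tree pattern, or simply a *pattern*, as a sequence of *items*, one for each child of the root. The item $e(\rho)$ is a wildcard edge above the subpattern $\rho$, and $x(\rho)$ is a variable above $\rho$. The empty sequence $\varepsilon$ is a single vertex. We abbreviate
$$\ell=e(\varepsilon),\qquad \Diamond=x(\varepsilon).$$
The *degree* of a vertex is its number of children, and $\deg\pi$ is the degree of the root of $\pi$. The subpattern rooted at $v$ is $\pi[v]$. A tree with its labels erased is a pattern without variables.

A variable with upper end $u$ and lower end $v$ can be *replaced* with a pattern or tree having at least two vertices. Its root is identified with $u$, one of its leaves is identified with $v$, and its items take the place of the variable among the items of $u$.

**Definition 1** A pattern $\pi$ *generalizes* $\rho$, written $\pi\succeq\rho$, if $\rho$ is obtained from $\pi$ by replacing variables with patterns.

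This is a partial order, and it has the following recursive description. We have $\varepsilon\succeq\rho$ only for $\rho=\varepsilon$. For $d\ge1$, we have $y_1(\pi_1)\cdots y_d(\pi_d)\succeq\rho$ if and only if the items of $\rho$ can be cut into $d$ nonempty consecutive *blocks* such that:

- if $y_i=e$, then block $i$ is a single item $e(\rho')$ with $\pi_i\succeq\rho'$;
- if $y_i=x$, then $\pi_i\succeq\rho[v]$ for some non-root vertex $v$ of $\rho$ in block $i$, at any depth.

In particular, $\Diamond$ generalizes every pattern except $\varepsilon$.

The choices made in this recursion define an *embedding* of $\pi$ in $\rho$. It is an injection on vertices that maps the root to the root, leaves to leaves, and internal vertices to internal vertices. It preserves ancestry, incomparability and left-to-right order. It never decreases a degree, and it preserves the degree of a vertex all of whose items are edges.

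An edge of $\rho$ is *covered* if it is the image of an edge of $\pi$. If some uncovered edges of $\rho$ are turned into variables, then $\pi$ still generalizes the result.

**Definition 2** The *language* $L(\pi)$ consists of the trees obtained by replacing all variables of $\pi$ with trees and giving each wildcard edge a label in $\Lambda_{\{?\}}$. We say that $\pi$ *matches* these trees. Let $\mathcal D$ be a finite set of trees and $0<\sigma\le1$. A pattern $\pi$ is *$\sigma$-frequent* if it matches at least $\sigma|\mathcal D|$ trees of $\mathcal D$. It is *maximally $\sigma$-frequent* if, in addition, no $\sigma$-frequent $\rho$ satisfies $L(\rho)\subsetneq L(\pi)$.

If all labels of $T$ lie in $\Lambda_{\{?\}}$, then $\pi$ matches $T$ exactly when $\pi\succeq T$. The data trees constructed in Sections 3 and 4 carry one fixed label from $\Lambda_{\{?\}}$, which we omit. When $\Lambda_{\{?\}}=\Lambda$, labels play no role at all.

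Clearly $\pi\succeq\rho$ implies $L(\pi)\supseteq L(\rho)$. If $\Lambda_{\{?\}}\ne\Lambda$, the converse also holds [10, Lemma 1].

**Example 1** Let $\Lambda_{\{?\}}=\Lambda$. The patterns $\Diamond\,e(\Diamond)\,\Diamond$ and $\Diamond\,x(\Diamond)\,\Diamond$ have the same language: some child of the root, neither the first nor the last, is internal. The first pattern does not generalize the second.

### 2.2 Computational Problems

The size of an instance is denoted by $n$.

**All Maximally Frequent Ordered Wildcard Tree Patterns (MFOWTP)** [10]
**Input:** A finite set $\mathcal D$ of trees and a rational threshold $\sigma$.
**Problem:** List all maximally $\sigma$-frequent patterns.

**Second Pattern**
**Instance:** $\mathcal D$ and $\sigma$.
**Question:** Are there at least two maximally $\sigma$-frequent patterns?

**Maximality**
**Instance:** $\mathcal D$, $\sigma$ and a pattern $\pi$.
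**Question:** Is $\pi$ maximally $\sigma$-frequent?

Our results hold whether or not patterns with equal languages are identified.

If $\Lambda_{\{?\}}\ne\Lambda$, a frequent pattern is maximal exactly when none of four fixed replacements of a single variable keeps it frequent [10, Procedure 6 and Theorem 3]. Matching takes polynomial time [10], [15], so Maximality is then in P.

## 3. Common Patterns of Two Trees That Differ in One Leaf

### 3.1 The Construction

Put $A=\ell$, $B=\ell\ell$ and $C=e(\ell)$. Only $A$ and $\Diamond$ generalize $A$. Hence:

$(*)$ A pattern that generalizes both $A$ and a tree other than $A$ equals $\Diamond$.

**Definition 3** A *frame* consists of trees $G_i,G'_i$ $(1\le i\le k)$ and $H_{ij}$ $(1\le i,j\le k,\ i\ne j)$, all different from $\varepsilon$, such that
$$\deg G_i=\deg H_{ij}=1,\qquad G'_i\ne A,\qquad H_{ij}\ne A.$$
A *selection* is a tuple $r=(r_1,\dots,r_k)$ of patterns such that each $r_i$ generalizes both $G_i$ and $G'_i$.

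Given a frame, let
$$c_i=2ki^2+i,\qquad R=c_k,\qquad a_i=R+c_i,\qquad M=5R.$$
The differences $a_i-a_j$ with $i\ne j$ are pairwise distinct. Indeed, the residue of $a_i-a_j$ modulo $2k$ determines $i-j$, and its value then determines $i+j$.

We define trees $P_t$ for $0<|t|\le M$. Let $P_{-M}=A$ and $P_M=e(\ell)e(\ell)$. For $0<t<M$, let
$$
(P_{t-M},P_t)=
\begin{cases}
(A,H_{ij}) & \text{if } t=a_i-a_j,\\
(G'_i,G_i) & \text{if } t=a_i,\\
(A,B) & \text{if } t=M-a_j,\\
(H_{ij},A) & \text{if } t=M+a_i-a_j,\\
(A,C) & \text{otherwise.}
\end{cases}
$$
The first four cases lie in the disjoint intervals $(0,R)$, $(R,2R]$, $[3R,4R)$ and $(4R,5R)$, so the definition is consistent. Note that $P_{a_i-a_j}=H_{ij}$ for all $i\ne j$.

For a pattern $s\ne\varepsilon$, set $P_0=s$ and
$$K(s)=\ell\ e(P_{-M})\cdots e(P_0)\cdots e(P_M)\ \ell .$$
We say that $e(P_t)$ is at *position* $t$, and that the two outer leaves are at positions $\pm(M+1)$. Our instance and its obvious pattern are
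$$\mathcal D=\{K(A),K(B)\},\qquad \sigma=1,\qquad p=K(\Diamond).$$
The two trees differ in one leaf. A pattern that matches both is called *common*.

For a selection $r$, define
$$Q(r)=\Diamond\ e(Q_0)\cdots e(Q_M)\ \Diamond,$$
where $Q_0=A$, $Q_M=\Diamond\Diamond$, $Q_{a_i}=r_i$ for each $i$, and $Q_t=\Diamond$ for all other $t$.

**Lemma 1** Let $r$ be a selection and $s\ne\varepsilon$ a pattern. Then $Q(r)\succeq K(s)$ if and only if one of the following holds:

1. $s=A$;
2. $\deg s\ge2$;
3. for some $j$, we have $r_j\succeq s$ and $r_i\succeq H_{ij}$ for all $i\ne j$.

*Proof.* We have $Q(r)\succeq K(s)$ exactly when there is a shift $h\in\{0,\dots,M\}$ with $Q_t\succeq P_{t-h}$ for all $0\le t\le M$. The conditions with $Q_t=\Diamond$ always hold.

For $h=0$, the only condition that can fail is $A\succeq s$, which gives case 1. For $h=M$, the only one is $\Diamond\Diamond\succeq s$, which gives case 2.

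Let $0<h<M$. The condition at $t=M$ requires $\deg P_{M-h}\ge2$, so $h=a_j$ for some $j$. For this shift we have $P_{-h}=A$ and $P_{M-h}=B$, so the conditions at $t=0$ and $t=M$ hold. The conditions at $t=a_1,\dots,a_k$ are those of case 3. ∎

By cases 1 and 2, every $Q(r)$ is common. The next lemma accounts for all other common patterns.

**Lemma 2** Every common pattern generalizes $p$ or equals $Q(r)$ for some selection $r$.

*Proof.* Let $\pi=y_1(\pi_1)\cdots y_d(\pi_d)$ be common, and suppose $\pi\not\succeq p$. Fix embeddings in $K(A)$ and $K(B)$. Let item $f$ be the one whose block in $K(A)$ contains position 0, and let item $g$ be the one whose block in $K(B)$ does.

*Step 1: the two items are different.* Consider either embedding and its item at position 0. If the lower end of this item is mapped outside $P_0$ or to a leaf of $P_0$, the embedding yields an embedding in $p$. The same is true if the lower end is mapped to the root of $P_0$ and the subpattern below it is $\Diamond$. Hence $\pi_f\succeq A$ and $\pi_g\succeq B$, and neither $\pi_f$ nor $\pi_g$ is $\Diamond$. It follows that
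$$\pi_f=A,\qquad \deg\pi_g=2,\qquad f\ne g.$$

*Step 2: these two items and all items between them are edges.* Let $u=\min(f,g)$ and $v=\max(f,g)$. Call the embedding in which item $v$ takes position 0 the *first*, and the other one the *second*. In the first, items $1,\dots,v-1$ lie at negative positions. In the second, items $u+1,\dots,d$ lie at positive positions.

Suppose that item $m$ is a variable, where $u\le m\le v$. Place the items before $m$ as in the first embedding and the items after $m$ as in the second. Give all remaining positions, which include 0, to item $m$.

If $m<v$, this block contains the block of item $m$ in the first embedding, which avoids position 0. If $m=v$, it contains the block of item $m$ in the second embedding, which also avoids position 0. In either case $\pi_m$ can be placed away from position 0. Thus $\pi\succeq p$, a contradiction.

*Step 3: their distance is $M$.* Let $\delta=g-f$. By Step 2, item $g$ is at position $\delta$ in $K(A)$, and item $f$ is at position $-\delta$ in $K(B)$. Therefore $0<|\delta|\le M$, $\deg P_\delta\ge2$ and $P_{-\delta}=A$.

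The degree condition forces $\delta=M$, $\delta=M-a_j$ or $\delta=a_j-M$ for some $j$. In the last two cases $P_{-\delta}$ is $G'_j$ or $B$, respectively, and neither is $A$. So $\delta=M$.

*Step 4: the form of $\pi$.* For $0<t<M$, the pattern $\pi_{f+t}$ generalizes both $P_t$ and $P_{t-M}$. Hence $r_i=\pi_{f+a_i}$ defines a selection, and $\pi_{f+t}=\Diamond$ for all other such $t$ by $(*)$. The pattern $\pi_g$ has degree 2 and generalizes both $\ell\ell$ and $e(\ell)e(\ell)$, so it is $\Diamond\Diamond$.

The items before $f$ take a single leaf in $K(B)$ and $M+1$ items in $K(A)$. By $(*)$ they form the single item $\Diamond$. The same holds for the items after $g$, with the two trees exchanged. Thus $\pi=Q(r)$. ∎

### 3.2 Hardness with a Spare Label

**Theorem 1** Let $\Lambda_{\{?\}}\ne\Lambda$. Then Second Pattern is NP-complete, and MFOWTP has no output-polynomial algorithm unless P = NP. Both statements hold for $\sigma=1$ and two trees that differ in one leaf.

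*Proof.* A frequent pattern has at most $n$ vertices and Maximality is in P, so Second Pattern is in NP.

Take a CNF formula in which no clause contains complementary literals. Number its Boolean variables and its clauses together as $1,\dots,k$.

For a clause $j$, let $G_j=A$ and $G'_j=C$. Only $\Diamond$ generalizes both. For a Boolean variable $i$, let
$$G_i=e(\ell\,e(\ell)),\qquad G'_i=e(e(\ell)\,\ell).$$
Both trees are generalized by the incomparable patterns $r^0=e(\Diamond\Diamond)$ and $r^1=e(x(\ell))$.

Every pattern that generalizes both trees generalizes $r^0$ or $r^1$. Indeed, if it has a vertex of degree 2, it is $y(\Diamond\Diamond)$ with $y\in\{e,x\}$. Otherwise it is one of $\Diamond$, $y(\Diamond)$, $x(\ell)$, $y(x(\Diamond))$ and $y(x(\ell))$.

For a Boolean variable $i$ and a clause $j$, let
$$H_{ij}=\begin{cases}e(\ell\ell)&\text{if $i$ occurs positively in $j$,}\\ e(e(\ell))&\text{if $i$ occurs negatively in $j$,}\\ G_i&\text{otherwise.}\end{cases}$$
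Then $r^b\succeq H_{ij}$ exactly when giving $i$ the value $b$ does not satisfy clause $j$. Let all other $H_{ij}$ be $C$. This completes a frame.

For a truth assignment $\tau$, let $q_\tau=Q(r)$, where $r_i=r^{\tau(i)}$ for Boolean variables and $r_j=\Diamond$ for clauses. By Lemma 2, every common pattern generalizes $p$ or some $q_\tau$.

The patterns $q_\tau$ all have root degree $M+3$, so they can only be compared item by item. Hence they are pairwise incomparable. The pattern $p$ has root degree $2M+3$, so it generalizes none of them. By Lemma 1 with $s=\Diamond$, we have $q_\tau\succeq p$ exactly when $\tau$ falsifies a clause.

Since language inclusion coincides with generalization, the maximally frequent patterns are $p$ and the $q_\tau$ with $\tau$ satisfying. This proves NP-hardness. For an unsatisfiable formula the output is $p$ alone, so an output-polynomial algorithm, run with a polynomial time limit, would decide satisfiability. ∎

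## 4. Enumeration When the Wildcard Matches Every Label

Throughout this section $\Lambda_{\{?\}}=\Lambda$.

### 4.1 An Exponential Upper Bound

**Lemma 3** MFOWTP, Second Pattern and Maximality can be solved in time $2^{O(n)}$.

*Proof.* Read a tree $e(U)V$ as a binary term with arguments $U$ and $V$. The language of a pattern $\pi$ is generated from $X_\pi$ by the following regular tree grammar. The subscripts range over the suffixes of the item sequences occurring in $\pi$.
$$
\begin{aligned}
&F\to\varepsilon\mid e(F)F, && X_\varepsilon\to\varepsilon,\\
&X_{e(\rho)\tau}\to e(X_\rho)X_\tau, && X_{x(\rho)\tau}\to e(F)X_{x(\rho)\tau}\mid e(Y_\rho)Z_\tau,\\
&Y_\rho\to X_\rho\mid Y'_\rho, && Y'_\rho\to e(Y_\rho)F\mid e(F)Y'_\rho,\\
&Z_\tau\to X_\tau\mid e(F)Z_\tau .
\end{aligned}
$$
Here $F$ generates all trees, $Y_\rho$ generates those with a subtree in $L(\rho)$, and $Z_\tau$ generates those with a suffix in $L(\tau)$.

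The grammar has linear size. By the subset construction for tree automata [4], inclusion between the languages of two patterns with at most $n$ vertices is decidable in time $2^{O(n)}$. There are $2^{O(n)}$ such patterns, and they include all frequent ones. It suffices to list the frequent patterns and compare all pairs. ∎

### 4.2 Describing Computations by Patterns

A word *fits* a word $\alpha$ of the same length if the two agree wherever $\alpha$ does not have the symbol $*$.

**Definition 4** A *rule system* over an alphabet $\Gamma$ consists of an initial word $w_0$ and finitely many rules $(\alpha,S)$, where $\alpha$ is a word over $\Gamma\cup\{*\}$ and $\emptyset\ne S\subseteq\Gamma$. A rule *applies* to $w$ if some suffix of $w$ fits $\alpha$. A *solution* is a finite prefix-closed set $W$ of words that contains $w_0$ and has the following property: whenever a rule $(\alpha,S)$ applies to $w\in W$, there is $b\in S$ with $wb\in W$.

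**Lemma 4** Deciding whether a rule system over $\{0,1\}$ has a solution is EXPTIME-hard.

*Proof.* Every language in EXPTIME is accepted by a one-tape alternating Turing machine in polynomial space [3]. We may assume that every non-accepting configuration is existential or universal and has two successors, numbered 0 and 1. A rejecting configuration is its own successor. An input is accepted exactly when it has a finite accepting computation tree.

Write configurations as words of a common polynomial length $N$ over a fixed alphabet. They begin with $\vdash$ and end with $\dashv$, and these two letters occur nowhere else. Exactly one inner letter, the *head letter*, also records the state. For $1<t<N$, letter $t$ of successor $b$ is a fixed function $f_b$ of letters $t-1,t,t+1$ of the current configuration.

Add two letters $\#_0,\#_1$. A *history* is a word $C_0\#_{b_1}C_1\cdots\#_{b_m}C_m$, where $C_0$ is the initial configuration and $C_i$ is successor $b_i$ of $C_{i-1}$. Take $w_0=C_0$ and the following rules.

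- For each $b$, take $(\#_b,\{\vdash\})$ and $(\#_b\,{*}^{N-1},\{\dashv\})$.
- For each $b$, each $1<t<N$ and all configuration letters $c,c',c''$, take
$$(c\,c'c''\,{*}^{N-t-1}\,\#_b\,{*}^{t-1},\ \{f_b(c,c',c'')\}).$$
- For each non-accepting head letter $h$ and each $0\le t\le N-3$, let $\alpha=h\,{*}^{t}\dashv$. Take $(\alpha,\{\#_0,\#_1\})$ if $h$ is existential. Take both $(\alpha,\{\#_0\})$ and $(\alpha,\{\#_1\})$ if $h$ is universal.

On a prefix of a history, the first two kinds of rule demand exactly the next letter of the configuration being written. The third kind applies exactly at the end of a non-accepting configuration, and demands one or both successors. So the prefixes of the histories along a finite accepting tree form a solution $W^\circ$. Conversely, following the rules inside any solution produces an accepting tree, which is finite because the solution is.

To pass to $\{0,1\}$, number the letters $1,\dots,z$ and define
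$$\kappa(i)=11\,0^i\,1\,0^{z+1-i},\qquad \kappa(*)={*}^{z+4}.$$
The new initial word is $\kappa(w_0)$. Replace $(\alpha,S)$ with the rules
$$\bigl(\kappa(\alpha)v,\ \{b: vb\text{ is a prefix of a word in }\kappa(S)\}\bigr),$$
where $v$ ranges over the proper prefixes of the words in $\kappa(S)$. If $W$ solves the new system, then $\{w:\kappa(w)\in W\}$ solves the old one.

Conversely, suppose that the machine accepts, and take all prefixes of the words in $\kappa(W^\circ)$. In these words $11$ occurs only at the start of a code word, and every $\alpha$ above contains a letter. Hence a new rule applies only to words $\kappa(w)v$ such that $w\in W^\circ$ and the old rule applies to $w$. If $S$ is a singleton, the required continuation is present. If $S=\{\#_0,\#_1\}$, the only letter that continues $w$ in $W^\circ$ belongs to $S$, so the rule is again satisfied. ∎

Next we translate a binary rule system into patterns. Put $O=\ell\ell$ and $I=\ell\ell\ell$. For a pattern $\beta$, define
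$$0\langle\beta\rangle=\ell\,e(\beta)\,\Diamond,\qquad 1\langle\beta\rangle=\Diamond\,e(\beta)\,\ell,\qquad {*}\langle\beta\rangle=\Diamond\,e(\beta)\,\Diamond .$$
For a word $\alpha=\alpha_1\cdots\alpha_m$, let $\alpha\langle\beta\rangle=\alpha_1\langle\cdots\alpha_m\langle\beta\rangle\cdots\rangle$. For the empty word this is $\beta$.

Let $q_1,\dots,q_k$ be the following patterns.

- **(F)** The pattern $x(\beta)$ for each $\beta$ among
$$\ell,\quad e(\Diamond),\quad e(\Diamond)\Diamond,\quad \Diamond e(\Diamond),\quad \Diamond\Diamond\Diamond\Diamond\Diamond,\quad \Diamond\ell\Diamond\Diamond,\quad \Diamond\Diamond\ell\Diamond,\quad \ell\,e(O)\,\ell,\quad \ell\,e(O)e(O)\,\ell .$$
- **(R)** For each rule $(\alpha,S)$, the pattern $x(\alpha\langle I\rangle)$. If $S=\{b\}$, also the pattern $x((\alpha b)\langle O\rangle)$.
- **(S)** The pattern $e(v\langle O\rangle)$ for each prefix $v$ of $w_0$, and the pattern $e(v\langle I\rangle)$ for each proper prefix $v$ of $w_0$.

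**Lemma 5** The rule system has a solution if and only if some tree $e(U)$ with $U\ne\varepsilon$ is matched by none of $q_1,\dots,q_k$.

*Proof.* (*If part*) Since no pattern in (F) matches, every internal vertex of $U$ has degree 2, 3 or 4, and its first and last children are leaves. Moreover, its subtree is one of the following:

- $O$ or $I$;
- $\ell\,e(V)\,\ell$ with $V\notin\{\varepsilon,O\}$;
- $\ell\,e(V_0)e(V_1)\,\ell$, where $V_0,V_1\ne\varepsilon$ and not both are $O$.

In the last two cases, call the second child the *0-successor* and the second-to-last child the *1-successor*. They may coincide. Both are internal, and at least one has a subtree other than $O$.

Let $u_w$ be the vertex reached from the root of $U$ by following the word $w$, if this is possible. Let $W$ be the set of words $w$ for which $u_w$ exists and $U[u_w]\ne O$. This set is finite and prefix-closed.

If $u_{ww'}$ exists, $w'$ fits $\alpha$ and $U[u_{ww'}]=\beta$, then $\alpha\langle\beta\rangle$ matches $U[u_w]$. So (S) shows, by induction on the length, that all prefixes of $w_0$ are in $W$.

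Suppose that $(\alpha,S)$ applies to $w\in W$. By (R) we have $U[u_w]\ne I$, so $u_w$ has successors and at least one of $w0,w1$ is in $W$. If $S=\{b\}$, the second pattern in (R) gives $wb\in W$. Hence $W$ is a solution.

(*Only-if part*) Given a solution $W$, define
$$U_w=\begin{cases}O&\text{if } w\notin W,\\ I&\text{if } w\in W\text{ and } w0,w1\notin W,\\ \ell\,e(U_{w0})e(U_{w1})\,\ell&\text{otherwise.}\end{cases}$$
Let $U$ be the tree of the empty word. By inspection, no pattern in (F) matches $e(U)$.

If $\beta\in\{O,I\}$ and $\alpha\langle\beta\rangle$ matches a subtree $U_w$, then $U_{ww'}=\beta$ for some $w'$ that fits $\alpha$, and all proper prefixes of $ww'$ are in $W$. Thus a match of a pattern in (R) would violate a rule, and a match of a pattern in (S) would contradict $w_0\in W$. ∎

### 4.3 Determining Each Pattern by Two Examples

The patterns $q_i$ cannot be placed in the data. Their shapes were chosen so that each is forced by two trees.

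**Definition 5** A pair $(G,G')$ of trees *determines* a pattern $r$ if $r$ generalizes both trees, and every pattern that generalizes both trees generalizes $r$.

**Lemma 6** Each $q_i$ is determined by a pair $(G_i,G'_i)$ with $\deg G_i=1$ and $G_i,G'_i\ne A$. The pairs can be computed in polynomial time.

*Proof.* Each $q_i$ is $e(\beta)$ or $x(\beta)$ with $\beta\ne\varepsilon$.

First suppose that $(e(U),e(U'))$ determines $e(\beta)$. We claim that $(e(U),\,e(U')\ell)$ determines $x(\beta)$. Clearly $x(\beta)$ generalizes both trees. Any pattern $\pi$ that does so has a single item at its root, and this item is a variable. If its lower end is mapped to the added leaf, it can be mapped to a leaf of $U'$ instead. Hence $\pi\succeq e(U')$, and so $\pi\succeq e(\beta)$. The top edge is not covered, so $\pi\succeq x(\beta)$.

It remains to determine $r=e(\beta)$ for each $\beta$ that occurs. If $\beta$ has no variables, take $G=G'=r$.

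Otherwise all variables of $r$ are items $\Diamond$, and the internal vertices of $r$ lie on one path. Obtain $G$ and $G'$ from $r$ by the following replacements.

| | in $G$ | in $G'$ |
|---|---|---|
| an item $\Diamond$ with a sibling | $\ell$ | $e(\ell)$ |
| an item $\Diamond$ without a sibling | $\ell\ell$ | $\ell$ |

Call the middle vertices of the inserted paths $e(\ell)$ *auxiliary*.

Let $\pi$ generalize $G$ and $G'$. Every leaf of $G$ has a sibling, so $\pi[v]\ne\ell$ for all vertices $v$. The internal vertices of $G$ lie on one path, so those of $\pi$ do too.

Take an embedding $\varphi$ of $\pi$ in $G'$. Suppose first that its image contains no auxiliary vertex. Then no inserted edge is covered, because each has an auxiliary end or leads to a leaf without a sibling. Each inserted piece therefore lies inside the tree that replaces a single variable of $\pi$. Shrinking these pieces back to $\Diamond$ shows that $\pi\succeq r$.

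Now suppose that $\varphi(v)$ is auxiliary. Auxiliary vertices are pairwise incomparable, so there is only one such $v$. We have $\pi[v]=\Diamond$, which matches the subtree at any internal vertex. It suffices to move $v$ to an internal vertex that is not auxiliary.

Let $u$ be the parent of $v$, and let $w$ be the parent of $\varphi(v)$. The vertex $w$ is neither auxiliary nor the root. If $\varphi(u)\ne w$, the item of $v$ is a variable whose block contains $w$, and we move $v$ to $w$. So assume $\varphi(u)=w$. Then $u$ is not the root. Since $\beta=e(\Diamond)$ gives no auxiliary vertex, three cases remain.

*Case 1: $\beta$ is a sequence of items $\ell$ and $\Diamond$.* Then $G$ has height 2, while $\pi$ has height at least 3. This is impossible.

*Case 2: $\beta=e(\Diamond)\Diamond$, or its mirror image.* By symmetry, take $G=e(e(\ell\ell)\,\ell)$ and $G'=e(e(\ell)e(\ell))$, where the second child of $w$ is auxiliary. In $G$, the vertex $v$ must be mapped to the first child of the image of $u$. So the item of $v$ is the first item of $u$. Its block in $G'$ therefore contains both children of $w$, and it is a variable. Move $v$ to the first child of $w$.

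*Case 3: $\beta=\alpha\langle O\rangle$ or $\beta=\alpha\langle I\rangle$.* Then $w$ has three children, and the middle one is internal and not auxiliary. By symmetry, let $\varphi(v)$ be the first child. Then the item of $v$ is the first item of $u$.

In $G$, the image of $u$ is a non-root vertex with an internal child. Its subtree thus has the form $\ell\,e(V)\,\ell$, and $v$ is mapped into $V$. Hence the item of $v$ is a variable, and it is followed by at most one item, which is $\ell$ or $\Diamond$.

In $G'$, give the item of $v$ the first two children of $w$, or all three if it is the only item. Move $v$ to the middle child. A second item $\ell$ was already placed on the third child, and a second item $\Diamond$ can be placed there. This gives an embedding whose image contains no auxiliary vertex. ∎

### 4.4 The Lower Bounds

**Theorem 2** Let $\Lambda_{\{?\}}=\Lambda$. Then Second Pattern and Maximality are EXPTIME-complete, even for $\sigma=1$ and two trees that differ in one leaf.

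*Proof.* Membership follows from Lemma 3. For hardness we reduce from the problem of Lemma 4.

Given a binary rule system, form the patterns $q_1,\dots,q_k$ and the pairs of Lemma 6. Together with $H_{ij}=G_i$, these pairs form a frame. Construct $\mathcal D$ and $p$ as in Section 3.1, and let $q=Q(q_1,\dots,q_k)$. All of this takes polynomial time.

Both $p$ and $q$ are common. By Lemma 6, every selection $r$ satisfies $r_i\succeq q_i$ for all $i$, so $Q(r)\succeq q$. Lemma 2 now gives
$$\text{every common pattern generalizes } p \text{ or } q.\tag{1}$$

The language $L(p)$ consists of the trees $K(s)$ with $s\ne\varepsilon$. By Lemma 1, $q$ fails to match $K(s)$ exactly when $s=e(U)$ with $U\ne\varepsilon$ and no $q_j$ matches $s$. By Lemma 5,
$$L(p)\subseteq L(q)\iff\text{the rule system has no solution}.\tag{2}$$

All trees in $L(p)$ have root degree $2M+3$, while $q$ matches a tree of root degree $M+3$. Hence
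$$L(q)\not\subseteq L(p).\tag{3}$$
By (1) and (3), $p$ is always maximally frequent.

Suppose that the rule system has a solution. Then $L(p)$ and $L(q)$ are incomparable. By (1), $q$ is a second maximally frequent pattern.

Suppose that it has no solution. Then $L(p)\subsetneq L(q)$, so $q$ is not maximal. By (1), every maximally frequent $\pi$ satisfies $L(\pi)=L(p)$. We show that $\pi=p$.

By (1) and (3), we have $\pi\succeq p$. Replacing each variable of $\pi$ with one edge gives a tree of $L(p)$, so $\pi$ has at least as many vertices as $p$. Therefore $\pi$ is $p$ with some edges turned into variables. If there were such an edge, adding a sibling leaf next to it in $K(A)$ would give a tree of $L(\pi)$ that is not of the form $K(s)$. So $\pi=p$.

Thus the rule system has a solution if and only if there is a second maximally frequent pattern, and if and only if $q$ is maximally frequent. ∎

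**Theorem 3** Let $\Lambda_{\{?\}}=\Lambda$. There is a constant $\gamma>0$ such that no algorithm for MFOWTP runs in time $O(2^{n^\gamma})$ on all instances in which $\sigma=1$, the data are two trees that differ in one leaf, and there is exactly one maximally frequent pattern. In particular, MFOWTP has no output-polynomial algorithm.

*Proof.* By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^m)$ on inputs of length $m$. Lemma 4 and the proof of Theorem 2 map its inputs, in polynomial time, to instances of size $n\le m^c$ for a constant $c$ and all large $m$. The non-members are exactly the inputs whose instance has a single maximally frequent pattern.

Let $\gamma=1/(2c)$, and suppose that an algorithm meets the stated bound. Run it for that many steps, and reject exactly when it halts with a single pattern as output. This decides the language in time $2^{O(\sqrt m)}$, a contradiction. ∎

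## 5. Application to Tree Patterns with Tags and Labeled Edges

In a *tag tree pattern* [10], an edge may also carry a tag from a finite set $Tag$ or a keyword from a finite set $KW$. A tag matches itself, and a keyword matches the labels that contain it. Let $\Lambda(Tag,KW)$ be the set of labels matched in one of these two ways. Ref. [10] assumes $\Lambda(Tag,KW)\subsetneq\Lambda_{\{?\}}\subsetneq\Lambda$.

**Corollary 1** Assume $\Lambda(Tag,KW)\subsetneq\Lambda_{\{?\}}$. For tag tree patterns, the lower bounds of Theorem 1 hold if $\Lambda_{\{?\}}\ne\Lambda$, and those of Theorems 2 and 3 hold if $\Lambda_{\{?\}}=\Lambda$.

*Proof.* Label all data edges with one word of $\Lambda_{\{?\}}\setminus\Lambda(Tag,KW)$. Then no frequent pattern contains a tag or a keyword, so the maximally frequent patterns are the same as before. ∎

In an *ordered term tree pattern* [14] there are no wildcards. Each edge carries a label of $\Lambda$ and matches only that label. As before, distinct variables are replaced independently.

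**Theorem 4** For every fixed finite nonempty alphabet $\Lambda$, the conclusions of Theorems 2 and 3 hold for ordered term tree patterns over $\Lambda$.

*Proof.* The proof of Lemma 3 applies, with one production per label wherever an edge is absorbed by a variable.

For the lower bounds, fix $a\in\Lambda$ and read $e$ as an edge labeled $a$. For $c\ne a$, write $c(\rho)$ for an edge labeled $c$ above $\rho$. Add to $q_1,\dots,q_k$ the patterns
$$c(\tau)\quad\text{and}\quad x(\lambda\,c(\tau)\,\mu)\qquad(c\ne a,\ \ \lambda,\tau,\mu\in\{\varepsilon,\Diamond\}).$$
A tree of root degree 1 is matched by one of these exactly when it has a label other than $a$. Hence, by Lemma 5, the rule system has a solution exactly when some tree of root degree 1, other than $A$, is matched by no pattern in the enlarged list.

For an added pattern $r$, obtain $G$ by replacing every variable with an edge labeled $a$, and obtain $G'$ by replacing every variable with an edge labeled $c$. A pattern that generalizes $G'$ has only edges labeled $c$. In $G$ it can therefore cover only the edge that comes from the edge of $r$. So $(G,G')$ determines $r$. Also $\deg G=1$ and $G,G'\ne A$.

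The pairs of Lemma 6 use only the label $a$, so they still determine their patterns. The proofs of Lemmas 1 and 2 hold unchanged for frames of labeled trees. The proofs of Theorems 2 and 3 now apply to the enlarged list. ∎

## 6. Conclusions

We have classified the problem of deciding whether a second maximally frequent ordered wildcard tree pattern exists. It is NP-complete with a spare label and EXPTIME-complete without one, already for two trees that differ in one leaf. The spare label assumed in [10] is therefore essential. Without it there is no polynomial-time maximality test, and no enumeration algorithm is efficient even on inputs with a single answer. The same conclusions hold for ordered term tree patterns over every finite alphabet.

Our EXPTIME-hard instances have unbounded height and one vertex of large degree, and we have not determined the complexity without a spare label when either quantity is bounded. The gap between the lower bound $2^{n^\gamma}$ and the upper bound $2^{O(n)}$ also remains open.
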